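\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Distributed Sparse Cuts by Averaging Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the nodes of a connected, unweighted $n$-node network are given a
number $\phi$, and that some cut of balance $b$ has conductance at most $\phi$.
A theorem of Das Sarma, Molla and Pandurangan states that a cut of conductance
$\tilde O(\sqrt\phi)$ can then be found, with high probability, in
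$\tilde O(\frac1b(\frac1\phi+n))$ rounds of the CONGEST model. We give a short,
self-contained proof of this theorem. The nodes draw random integers and average
them repeatedly, and the analysis follows one quantity: the largest value minus
the smallest. It needs no mixing theorem, eigenvalue, Cheeger inequality or
concentration bound.

The proof also improves the running time. Under the same assumptions it finds a
cut of conductance $O(\sqrt\phi\,\log n)$, with high probability, in
$O(D+\frac1\phi)$ rounds, where $D$ is the diameter. As with the original
algorithm, the cut returned need not be balanced.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cut of low conductance is a bottleneck of a network: few edges cross it,
compared with the number of edges on either side. Das Sarma, Molla and
Pandurangan \cite{DMP} asked how quickly a network can find such a cut by
exchanging short messages. Their main theorem says that if some cut of balance
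$b$ has conductance at most $\phi$, then a cut of conductance
$\tilde O(\sqrt\phi)$ can be found in $\tilde O(\frac1b(\frac1\phi+n))$ rounds.
Here $\tilde O$ suppresses powers of $\log n$.

Their algorithm samples sources until one is likely to lie in the unknown cut.
From each source it estimates random walk distributions by simulation, sorts the
nodes, and evaluates every prefix of the order. The hard step is to show that
some prefix is sparse. That step is imported from \cite{DGP,ST}, and it rests on
the mixing theorem of Lov\'asz and Simonovits \cite{LS}.

In this paper we prove the theorem from first principles. Every node draws a
random integer of $k=O(\log n)$ bits, and the network performs $k$ phases of
averaging. Call the largest value minus the smallest the \emph{oscillation}. The
proof consists of three observations.
\begin{enumerate}
\item If every phase halved the oscillation, all values would be equal at the
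end. A sparse cut lets too little through for this to be likely, so some phase
fails to halve it.
\item After that phase, every value is close to the average of the neighboring
values, relative to the oscillation. This is a telescoping sum.
\item If the range of such a function is sliced into equal intervals, one of the
slicing points gives a sparse cut. This is a count of edges.
\end{enumerate}

\subsection{Model and Definitions}\label{sec:model}

\subsubsection{Distributed Computing Model}

The network is a connected, undirected, unweighted simple graph $G=(V,E)$ with
$n\ge2$ nodes, $m<n^2/2$ edges and diameter $D$. We use the CONGEST model
\cite{Peleg}. Nodes have distinct $O(\log n)$-bit identifiers and private random
bits, and in each synchronous round they may send $O(\log n)$ bits over each
incident edge. As in \cite{DMP}, all our local computations take polynomial time.

We use two standard communication primitives \cite{Peleg90,Peleg}. First, a
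leader and a breadth-first search (BFS) tree rooted at it can be found in $O(D)$
rounds. Second, $q$ sums, minima or maxima of $O(\log n)$-bit integers held by
the nodes can be computed and announced in $O(D+q)$ rounds, by pipelining them
along the tree.

\subsubsection{Definitions}

Logarithms are to base $2$. We write $d(v)$ for the degree of $v$. For
$S\subseteq V$, let $\bar S=V\setminus S$, let $\vol(S)=\sum_{v\in S}d(v)$, let
$\partial S$ be the set of edges between $S$ and $\bar S$, and let $\one_S$ be
the indicator function of $S$.

\begin{definition}[Conductance and Balance]
A cut is a set $S$ with $\emptyset\ne S\ne V$. Its conductance is
$\phi(S)=|\partial S|/\min\{\vol(S),\vol(\bar S)\}$, and its balance is
$\min\{|S|,|\bar S|\}/n$.
\end{definition}

Since $G$ is connected, every cut satisfies $1/m\le\phi(S)\le1$.

\begin{definition}[Averaging and Oscillation]
For $f:V\to\mathbb R$, let
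\[
Pf(u)=\frac1{d(u)}\sum_{v:\,uv\in E}f(v),\qquad
\osc(f)=\max f-\min f,\qquad \|f\|=\max_v|f(v)|.
\]
\end{definition}

Inequalities between functions, and the floor $\lfloor f\rfloor$, are taken node
by node.

\subsection{Problem Statement and Our Results}\label{sec:results}

\subsubsection{Problem Statement}

Every node receives a number $\phi\in(0,1]$, with the promise that some cut has
conductance at most $\phi$. (The algorithm of \cite{DMP} takes both $\phi$ and
$b$ as input.) The nodes must select a cut of conductance $\tilde O(\sqrt\phi)$,
and each node must learn its side.

\subsubsection{Our Results}

\begin{theorem}\label{thm:main}
Fix a constant $c\ge1$. There is a CONGEST algorithm that, given $\phi$ and a
connected, unweighted $n$-node network with a cut of conductance at most $\phi$,
runs for $O(D+\frac1\phi)$ rounds and, with probability at least $1-n^{-c}$,
outputs a cut of conductance $O(\sqrt\phi\,\log n)$.
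\end{theorem}

Since $D<n$ and $b\le1/2$, this contains the main theorem of \cite{DMP}.

\begin{corollary}\label{cor:dmp}
Given $\phi$ and a connected, unweighted $n$-node network with a cut of balance
$b$ and conductance at most $\phi$, a cut of conductance $\tilde O(\sqrt\phi)$
can be found with high probability in $\tilde O(\frac1b(\frac1\phi+n))$ rounds.
For constant $b$ this is $\tilde O(\frac1\phi+n)$ rounds.
\end{corollary}

Within the time bound of the corollary, every node can also learn the whole cut,
by a broadcast of at most $n$ identifiers along the tree. The balance $b$
describes the promised cut only. Both the algorithm of \cite{DMP} and ours return
their sparsest candidate, whatever its size; see also the statement of their
result in \cite[Section~1.2]{CPZ}.

\subsection{Outline of This Paper}

Section~\ref{sec:average} analyzes the averaging process, and
Section~\ref{sec:cut} turns its values into cuts. Sections~\ref{sec:analysis}
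and~\ref{sec:time} bound the conductance and the running time.
Section~\ref{sec:conclusion} lists some remaining questions.

\subsection{Related Work}\label{sec:related}

Kuhn and Molla \cite{KM} accelerated the random walk method of \cite{DMP} with a
distributed algorithm for prefix sums. They obtain conductance
$O(\sqrt{\phi\log n})$ in $O(D+\frac{\log^2n}{b\phi})$ rounds, with balance
measured by volume. Our running time is smaller, and our conductance bound is
larger by a factor $\sqrt{\log n}$. Their further claim that the output is
balanced is reported to be incorrect in \cite[footnote~3]{CPZ}. Chang and
Saranurak \cite{CS} do control the balance of the output, with conductance
$O(\phi^{1/3}\log^{5/3}n)$.

A second route to the theorem is the power method followed by the rounding
procedure behind Cheeger's inequality. Maus and de Vos \cite{MV} implement the
power method in CONGEST and estimate the minimum conductance $\phi$, without
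producing a cut, in $O(\frac{\log^2n}{\phi})$ rounds. Their estimate loses no
logarithmic factor. Their analysis needs the spectral decomposition, a
convergence lemma, a lemma on bit precision, repeated projection away from the
stationary vector, and both directions of Cheeger's inequality. They also point
out that a sparsifier \cite{KX} can be collected at one node in $\tilde O(n)$
rounds. That route needs a sparsification theorem and, if local computation is
to be polynomial, a sequential sparse cut algorithm as well.

The arguments closest to ours sum a Laplacian equation over a level set and then
grow the set. This idea appears in the work of Lov\'asz and Kannan \cite{LK}. It
was applied to PageRank by Andersen and Chung \cite{AC}, to electrical potentials
by Kelner and Maymounkov \cite{KeM}, and to eigenvectors and PageRank by Kwok,
Lau and Lee \cite{KLL}. Our Lemma~\ref{lem:layers} is a version of their argument
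with equally spaced levels, and it ends with the usual region-growing step
\cite{LR}. We do not claim the idea as new. The analysis of \cite{AC} already
avoids the Lov\'asz--Simonovits theorem. To obtain a distributed algorithm from
it, one must still find a good source inside the unknown cut, approximate its
PageRank vector, show that some level set is heavy enough to start the growth,
and evaluate the level sets in sorted order.

Our other ingredients also have precedents. Becchetti et al.\ \cite{BCNPT} average
random initial values to recover communities, under structural assumptions on the
graph. The first half of Lemma~\ref{lem:survive} is the escape bound of Spielman
and Teng \cite{ST}, written for functions. Its second half conditions on all
coordinates but one, as in the Schwartz--Zippel lemma. The telescoping sum in
Lemma~\ref{lem:phase} is the one in the proof of the mean ergodic theorem.

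What we add is the halving argument that joins these pieces. It supplies, in a
single run, a function to which the simplest form of the level set argument
applies. No source has to be found, so $b$ disappears. No sorting is needed, so
the term $n$ disappears. All estimates are in the maximum norm, in which rounding
errors merely add up, so we can analyze the integer algorithm directly.

\section{A Distributed Algorithm for Sparse Cut}\label{sec:algorithm}

The algorithm performs $k$ phases of $T$ steps each, and slices the result of
each phase into $2N$ layers, where
\[
k=\lceil(c+3)\log n\rceil,\qquad
T=\Bigl\lfloor\frac1{4k\phi}\Bigr\rfloor,\qquad
N=\Bigl\lceil\frac1{\sqrt\phi}\Bigr\rceil .
\]
If $2k\sqrt\phi>1$, then every cut has conductance $O(\sqrt\phi\,\log n)$, and we
output the cut consisting of the leader alone. From now on we assume that
$2k\sqrt\phi\le1$. Then $T\ge k\ge1$, and
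\begin{equation}\label{eq:param}
\frac1{8\phi}\le kT\le\frac1{4\phi},\qquad
2k\le\frac1{\sqrt\phi}\le N\le\frac2{\sqrt\phi}.
\end{equation}

One identity links averaging to cuts. For every $f:V\to\mathbb R$ and
$S\subseteq V$,
\begin{equation}\label{eq:flux}
\sum_{u\in S}d(u)\bigl(f(u)-Pf(u)\bigr)
=\sum_{uv\in E:\ u\in S,\ v\notin S}\bigl(f(u)-f(v)\bigr).
\end{equation}
Indeed, the term of $u$ on the left is the sum of $f(u)-f(v)$ over the neighbors
$v$ of $u$, and the two contributions of an edge inside $S$ cancel. We apply
\eqref{eq:flux} first to the promised cut and then to our candidate cuts.

\subsection{Averaging Random Integers}\label{sec:average}

\begin{algorithm}[H]
\caption{\sc Average}\label{alg:average}
\textbf{Input:} The numbers $k$ and $T$.\\
\textbf{Output:} Integers $x_0(v),\dots,x_k(v)$ at each node $v$.
\begin{algorithmic}[1]
\STATE Each node $v$ draws $x_0(v)$ from $\{1,\dots,2^k\}$, uniformly and
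independently.
\FOR{$i=1$ to $k$}
\STATE Set $y_0=x_{i-1}$, and compute $y_{t+1}=\lfloor Py_t\rfloor$ for
$t=0,\dots,T-1$.
\STATE Set $x_i=\lfloor(y_0+\dots+y_{T-1})/T\rfloor$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Without the floors, a phase would apply the operator
$A=\frac1T\sum_{t=0}^{T-1}P^t$. Note that if $f$ takes values in an interval,
then so do $Pf$ and $Af$.

\begin{lemma}\label{lem:phase}
For $1\le i\le k$, the values of $x_i$ lie in $[\min x_{i-1},\max x_{i-1}]$, and
\[
0\le Ax_{i-1}-x_i\le T,\qquad \|x_i-Px_i\|\le\frac{\osc(x_{i-1})}{T}+2 .
\]
\end{lemma}

\begin{proof}
The floor of an average of integers lies between the least and the greatest of
them. Hence all the $y_t$, and also $x_i$, take values in the stated interval.
Each floor loses less than $1$, so $0\le P^ty_0-y_t\le t$ by induction. Averaging
over $t<T$ and taking one more floor gives the first inequality.

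For the second, let $\bar y=(y_0+\dots+y_{T-1})/T$. Then
\[
\bar y-P\bar y=\frac{y_0-y_T}{T}+\frac1T\sum_{t=0}^{T-1}(y_{t+1}-Py_t),
\]
which has norm at most $\osc(x_{i-1})/T+1$. Replacing $\bar y$ by $x_i$ adds at
most $1$ to this bound, because $\bar y-x_i$ and $P(\bar y-x_i)$ both take values
in $[0,1]$.
\end{proof}

The next lemma is the only place where the promised cut or the randomness is
used.

\begin{lemma}\label{lem:survive}
If $G$ has a cut $U$ with $\phi(U)\le\phi$, then $\osc(x_k)>T$ with probability
at least $1-n^{-c}$.
\end{lemma}

\begin{proof}
Consider the difference between the averages on the two sides of the cut,
\[
\Delta(f)=\sum_{v\in U}\frac{d(v)f(v)}{\vol(U)}
-\sum_{v\in\bar U}\frac{d(v)f(v)}{\vol(\bar U)} .
\]
It is linear in $f$, and $|\Delta(f)|\le\osc(f)$. If $0\le f\le1$, then
\eqref{eq:flux}, applied to $U$ and to $\bar U$, gives
\[
\Delta(f)-\Delta(Pf)\le\frac{|\partial U|}{\vol(U)}
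+\frac{|\partial U|}{\vol(\bar U)}\le2\phi .
\]
As $\Delta(\one_U)=1$, it follows that $\Delta(P^t\one_U)\ge1-2t\phi\ge\frac12$
for all $t\le kT$. The operator $A^k$ is a convex combination of these powers
$P^t$, so $\Delta(A^k\one_U)\ge\frac12$. By linearity, some node $z\in U$
satisfies $\Delta(A^k\one_{\{z\}})\ge\frac1{2n}$. This node does not depend on
$x_0$.

By Lemma~\ref{lem:phase}, the function
$A^kx_0-x_k=\sum_{i=1}^kA^{k-i}(Ax_{i-1}-x_i)$ takes values in $[0,kT]$. So if
$\osc(x_k)\le T$, then
\begin{equation}\label{eq:window}
|\Delta(A^kx_0)|\le T+kT\le\frac1{2\phi}\le\frac m2<\frac{n^2}4 .
\end{equation}
Fix $x_0(v)$ for all $v\ne z$. Raising $x_0(z)$ by one raises $\Delta(A^kx_0)$ by
at least $\frac1{2n}$, so at most $n^3$ values of $x_0(z)$ satisfy
\eqref{eq:window}. The probability of drawing one of them is at most
$n^3/2^k\le n^{-c}$.
\end{proof}

\subsection{Computation of Sparse Cut}\label{sec:cut}

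Let $f:V\to\mathbb R$ be nonconstant. Divide $[\min f,\max f]$ into $2N$
intervals of equal length, numbered from the top. The \emph{layer} $V_j$, which
may be empty, consists of the nodes whose values lie in the $j$th interval. A
value shared by two intervals may be assigned to either; the algorithm takes the
upper one. The \emph{layer cuts} of $f$ are the sets $S_j=V_1\cup\dots\cup V_j$
for $1\le j<2N$. They are cuts because $V_1$ and $V_{2N}$ are nonempty.

\begin{lemma}\label{lem:layers}
If $f$ is nonconstant, $\|f-Pf\|\le\eps\osc(f)$ and $N\ge2\log n$, then some
layer cut of $f$ has conductance at most $2N\eps+\frac{2\log n}{N}$.
\end{lemma}

\begin{proof}
Replacing $f$ by $-f$ and reversing the order of the layers replaces the layer
cuts by their complements. We may therefore assume that $\vol(S_N)\le m$.

Let $j\le N$, and apply \eqref{eq:flux} to $S_j$. The left side is at most
$\eps\osc(f)\vol(S_j)$. On the right side every term is nonnegative, and an edge
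that ends beyond $V_{j+1}$ contributes at least $\osc(f)/(2N)$. So there are at
most $2N\eps\vol(S_j)$ such edges. The other edges of $\partial S_j$ end in
$V_{j+1}$, and there are at most $\vol(V_{j+1})$ of them. Hence
\[
\phi(S_j)=\frac{|\partial S_j|}{\vol(S_j)}
\le2N\eps+\frac{\vol(S_{j+1})}{\vol(S_j)}-1 .
\]
The product of the ratios $\vol(S_{j+1})/\vol(S_j)$ over $j=1,\dots,N$ is at most
$2m<n^2$. One of them is therefore at most $n^{2/N}\le1+\frac{2\log n}{N}$, where
we used $2^s\le1+s$ for $0\le s\le1$.
\end{proof}

\begin{algorithm}[H]
\caption{\sc LayerCut}\label{alg:cut}
\textbf{Input:} A number $\phi$ such that some cut has conductance at most
$\phi$.\\
\textbf{Output:} A cut; each node learns its side.
\begin{algorithmic}[1]
\STATE Build a BFS tree, and compute $n$, $m$, $k$, $T$ and $N$. If
$2k\sqrt\phi>1$, output the root alone and stop.
\STATE Run {\sc Average}.
\STATE Compute $\min x_i$ and $\max x_i$ for $1\le i\le k$.
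\STATE Compute $\vol(S)$ and $|\partial S|$ for every layer cut $S$ of every
nonconstant $x_i$, $1\le i\le k$.
\STATE Output the first of these cuts that has the least conductance, or the root
alone if there are none.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}\label{sec:analysis}

\begin{lemma}\label{lem:quality}
If $\osc(x_k)>T$, then {\sc LayerCut} outputs a cut of conductance at most
$129\,k\sqrt\phi$.
\end{lemma}

\begin{proof}
Since $\osc(x_0)<2^k$ and $\osc(x_k)>1$, some phase $i$ has
$\osc(x_i)>\frac12\osc(x_{i-1})$. The oscillation never increases, so also
$\osc(x_i)>T$. Lemma~\ref{lem:phase} now gives
\[
\|x_i-Px_i\|\le\frac{2\osc(x_i)}{T}+2\le\frac4T\osc(x_i).
\]
By Lemma~\ref{lem:layers} and \eqref{eq:param}, some layer cut of $x_i$ has
conductance at most
\[
\frac{8N}{T}+\frac{2\log n}{N}
\le8\cdot\frac2{\sqrt\phi}\cdot8k\phi+k\sqrt\phi=129\,k\sqrt\phi .\qedhere
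\]
\end{proof}

\subsection{Time Complexity Analysis}\label{sec:time}

\begin{lemma}\label{lem:time}
{\sc LayerCut} takes $O(D+\frac1\phi)$ rounds.
\end{lemma}

\begin{proof}
Step~1 takes $O(D)$ rounds, including the announcement of a common starting round
for Step~2. Every value $y_t(v)$ or $x_i(v)$ is an integer between $1$ and $2^k$,
so it fits in one message. Step~2 therefore takes $kT$ rounds. Step~3 takes
$O(D+k)$ rounds.

For Step~4, each node $v$ first sends $x_1(v),\dots,x_k(v)$ to its neighbors, in
$k$ rounds. For every layer cut $S$, it then knows whether it belongs to $S$ and
how many of its neighbors lie outside $S$. Thus $\vol(S)$ and $|\partial S|$ are
sums of locally known integers. There are fewer than $4kN$ such sums, and they
are computed and announced in $O(D+kN)$ rounds. Step~5 is local. By
\eqref{eq:param}, both $kT$ and $kN$ are at most $1/\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
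The case $2k\sqrt\phi>1$ was settled at the start of this section. Otherwise, by
Lemmas~\ref{lem:survive} and~\ref{lem:quality}, the output has conductance at
most $129\,k\sqrt\phi=O(\sqrt\phi\,\log n)$ with probability at least $1-n^{-c}$.
Lemma~\ref{lem:time} gives the running time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sparse cut theorem of \cite{DMP} follows from identity \eqref{eq:flux}, a
telescoping sum and the pigeonhole principle, and this proof removes both $b$ and
the additive term $n$ from the running time. It leaves two questions. The first
is whether an equally short argument gives conductance $O(\sqrt\phi)$ in
$O(D+\frac1\phi)$ rounds. The second is whether averaging can be made to return a
balanced cut when a balanced sparse cut exists. The oscillation alone cannot
ensure this, since a very small set of nodes can keep it large.

\end{document}
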